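# A Noise Threshold For Susceptibility Artifact Correction Of EPI-MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macdonald and Ruthotto correct susceptibility artifacts in Echo Planar Imaging with a face-staggered discretization and the Alternating Direction Method of Multipliers (ADMM), whose limit points are stationary. We determine, up to a logarithm, how much noise can be allowed if such points are to approximate stationary points of the noise-free problem. We work in three dimensions with mesh size $h\to0$, fixed smooth images, a fixed regularization parameter, and hard Jacobian constraints. The noise is Gaussian, has variance $\sigma^2$ bounded by a positive power of $h$, and is extended between voxels by a sufficiently smooth, even, exponentially decaying kernel. With high probability, the following statements hold. If $\sigma^2\log^3(1/h)=o(h)$, every stationary point is close to a stationary point of the noise-free variational problem. No kernel in this class improves the order $h$, not even one of constant variance. For each kernel there are images on a positive background for which, once $\sigma^2\ge Ch$, single-level ADMM started at zero never moves by a full voxel. This holds for every fixed augmentation parameter in the range of the original convergence theorem. For cubic splines, and images whose squared difference is at most the regularization parameter, we find the exact value of $\sigma^2/h$ at which this freezing begins.

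## 1 Introduction

Echo Planar Imaging (EPI) acquires magnetic resonance images quickly, but inhomogeneities of the magnetic field displace the signal along the phase encoding direction. In the model of Chang and Fitzpatrick [2], reversing this direction reverses the displacement. The field can therefore be estimated by registering two oppositely distorted images [13].

Macdonald and Ruthotto [9] discretize this registration problem on a face-staggered grid and solve it with ADMM. For sufficiently large augmentation parameters, all limit points of their iteration are stationary. Later work provides GPU implementations and optimal transport estimates [8, 3], as well as tight parameter ranges for non-convex ADMM [14]. These works do not say whether the stationary points of a noisy discrete problem are related to the underlying variational problem.

Noise is known to interact with interpolation in rigid registration. The variance of interpolated noise oscillates with the sub-voxel shift, which produces spurious local minima [11, 1]. A standard remedy is a kernel of constant variance [15]. Those analyses concern transformations with a few parameters. In EPI correction there is about one unknown per voxel, so the field can adapt to the noise. We are not aware of an earlier noise threshold for this situation.

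In this paper, we show that the critical variance has the order of the mesh size $h$, up to a logarithm. Our setting is the three-dimensional problem with hard constraints. The images $I_\pm$ and the regularization parameter $\alpha$ are fixed. The smooth images are evaluated exactly, and independent Gaussian voxel noise is interpolated with an admissible (smooth, even, exponentially decaying) kernel. Its variance $\sigma^2$ is at most a positive power of $h$. We prove three results, each with high probability.

1. If $\sigma^2\log^3(1/h)=o(h)$, then *all* discrete stationary points approach the set of noise-free stationary points (Theorem 4.1). A direct perturbation bound would require $\sigma^2\ll h^2$.
2. For *every* admissible kernel there are images, on a positive background, for which this conclusion fails when $\sigma^2\ge Ch$. Started at zero with a fixed parameter in the range of [9], ADMM then stays within one voxel of zero forever (Theorem 5.1).
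3. For cubic splines and $|I_+-I_-|^2\le\alpha$, there is an explicit critical value of $\sigma^2/h$. Above it ADMM freezes in this way. Below it every stationary point has a maximal displacement of order $1/h$ voxels (Theorem 5.3).

Constant variance does not suffice because the field absorbs different frequencies of the noise to different degrees. To remove the effect for all images, the entire noise spectrum would have to be independent of the shift. A winding number rules this out.

Our use of sub- and supersolutions follows the theory of interface pinning in periodic and random media [5, 4, 6] and Middleton's no-passing rule [10]. The winding number argument adapts the classical proof that a continuous Zak transform has a zero [7, Ch. 8].

Section 2 states the variational problem, and Section 3 describes its noisy discretization. Section 4 proves the first result and a criterion for freezing. Section 5 derives the other two results, and Section 6 discusses their scope.

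## 2 Mathematical Formulation

Let $\Omega=(0,1)^3$, and let $e_1$ be the phase encoding direction. Throughout, $I_\pm\in C^3(\mathbb R^3)$ are non-negative and equal to a common constant $I_0\ge0$ outside a compact subset of $\Omega$. The compactly supported images of [9] correspond to $I_0=0$. For $\alpha>0$, set
$$r(y,\beta,p)=I_+(y+\beta e_1)(1+p)-I_-(y-\beta e_1)(1-p),$$
$$\mathcal J(\beta)=\frac12\int_\Omega r(y,\beta,\partial_1\beta)^2+\alpha|\nabla\beta|^2\,dy .$$
The feasible set is $\mathcal K=\{\beta\in H^1(\Omega):|\beta|\le\sqrt3,\ |\partial_1\beta|\le1\}$. The set of stationary points is
$$\mathcal S=\{\beta\in\mathcal K:\mathcal J'(\beta)(\tilde\beta-\beta)\ge0\text{ for all }\tilde\beta\in\mathcal K\}.$$
We abbreviate
$$\Sigma=I_++I_-,\qquad \Delta=I_+-I_-,\qquad \mathcal E=-\Sigma\,\partial_1\Delta .$$
Integration by parts gives $\mathcal J'(0)v=\int_\Omega\mathcal Ev$.

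**Lemma 2.1.** *If $I_+\ne I_-$, then $\mathcal E\not\equiv0$, and $\mathcal S$ has positive $L^2$ distance from zero.*

*Proof.* Since $|\Delta|\le\Sigma$, the identity $\mathcal E\equiv0$ would imply $\partial_1(\Delta^2)\equiv0$, and hence $\Delta\equiv0$. Thus $\mathcal E\not\equiv0$ and $0\notin\mathcal S$.

Suppose that $\beta_j\in\mathcal S$ tend to zero in $L^2$. Then $\partial_1\beta_j\rightharpoonup0$. Since $r\,\partial_pr$ is non-decreasing in $p$, the inequality $\mathcal J'(\beta_j)\beta_j\le0$ gives
$$\alpha\|\nabla\beta_j\|_{L^2}^2\le-\int_\Omega(r\,\partial_pr)(y,\beta_j,0)\,\partial_1\beta_j+C\|\beta_j\|_{L^1}\to0 .$$
We can then pass to the limit in the variational inequality and obtain $0\in\mathcal S$, a contradiction. ∎

## 3 Discretization

We use the discretization of [9], with lengths and displacements measured in voxels. Let $h=1/m$, where $m$ is a power of two. Cell centers lie in $\{\frac12,\dots,m-\frac12\}^3$. The unknown vector $b$ lives on the faces $\{0,\dots,m\}\times\{\frac12,\dots,m-\frac12\}^2$, and the physical displacement is $hb$. A *column* is a grid line parallel to $e_1$.

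The matrix $A$ averages the two faces of each cell, and $D=(D_1,D_2,D_3)$ takes differences of adjacent faces. The feasible set is
$$K=\{b:\|b\|_\infty\le\sqrt3\,m,\ \|D_1b\|_\infty\le1\}.$$

A real kernel $\psi\not\equiv0$ is *admissible* if it is even and $C^2$, its second derivative is Lipschitz, and $|\psi^{(j)}(t)|\le Ce^{-|t|/C}$ almost everywhere for $0\le j\le3$. The cardinal cubic spline is an example. So is its constant-variance normalization $\psi(t)/(\sum_l\psi(t-l)^2)^{1/2}$.

Attach independent standard Gaussian variables $\xi^\pm_{\tilde x}$ to the cells. For a point $x$ on a column, define
$$n_\pm(x)=\sum_{\tilde x\text{ in that column}}\xi^\pm_{\tilde x}\,\psi(x_1-\tilde x_1).$$
Adding $\sigma n_\pm$ to the images changes the residual of the cell $x$ by $\sigma\eta_x$, where
$$\eta_x(a,p)=n_+(x+ae_1)(1+p)-n_-(x-ae_1)(1-p).$$
With $\phi_x(a,p)=\frac12\big(r(hx,ha,p)+\sigma\eta_x(a,p)\big)^2$, the discrete problem is
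$$\min_{b\in K}\ J(b)=\sum_x\phi_x\big((Ab)_x,(D_1b)_x\big)+\frac\alpha2\|Db\|_2^2 .$$
We expand $\phi=\phi^0+\sigma\phi^1+\sigma^2\phi^2$, where $\phi^0=r^2/2$, $\phi^1=r\eta$, and $\phi^2=\eta^2/2$. Correspondingly, $J=J_0+\sigma J_1+\sigma^2J_2$, with the regularizer included in $J_0$. We write $\partial_xJ$ for $\partial J/\partial b_x$. A point $b\in K$ is stationary if $\langle\nabla J(b),\tilde b-b\rangle\ge0$ for all $\tilde b\in K$.

**Conventions.** We always assume that $\sigma=\sigma_m$ satisfies $\sigma^2\le h^{\varepsilon_0}$ for a fixed $\varepsilon_0>0$. Constants may depend on $I_\pm,\psi,\alpha,\varepsilon_0$. *With high probability* (w.h.p.) means with probability at least $1-1/m$ for all large $m$. In each union bound we choose the constants so that the failure probability is at most $m^{-2}$.

Set $\Lambda=\sqrt{\log m}$. Pathwise estimates are made on the event $\|\xi\|_\infty\le C\Lambda$. On this event, $n_\pm$ and their first three derivatives along columns are $O(\Lambda)$.

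**ADMM.** As in [9], let $g(b)=\frac\alpha2(\|D_2b\|_2^2+\|D_3b\|_2^2)$ and $f=J-g$. Starting from $b^0=z^0=u^0=0$, iterate
$$\begin{aligned}b^{k+1}&=\operatorname*{argmin}_{b\in K}\ f(b)+\tfrac\rho2\|b-z^k+u^k\|_2^2,\\ z^{k+1}&=\operatorname*{argmin}_z\ g(z)+\tfrac\rho2\|b^{k+1}-z+u^k\|_2^2,\\ u^{k+1}&=u^k+b^{k+1}-z^{k+1}.\end{aligned}$$
Let $L_f$ and $L_g$ be the Lipschitz constants of $\nabla f$ on $K$ and of $\nabla g$. In our units, the hypothesis of the convergence theorem in [9, Sec. 4.3] reads
$$\rho>2\max\{L_f,L_g\}.\tag{3.1}$$
That theorem states that the iterates are bounded and that their limit points are stationary.

One sign in its proof needs correction. The multiplier update *increases* the augmented Lagrangian, by $\rho\|u^{k+1}-u^k\|_2^2$. Since $\rho u^k=\nabla g(z^k)$, this is at most $\frac\rho4\|z^{k+1}-z^k\|_2^2$. The $z$-update decreases the Lagrangian by at least twice that amount, so the theorem stands.

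We finish this section with a sign property of the Hessian.

**Lemma 3.1.** *For large $m$, the off-diagonal entries of $\nabla^2f$ and $\nabla^2J$ are non-positive on $K$. Suppose that $v$ is interior to $K$, and that $b\in K$ satisfies $b\le v$ and $b_x=v_x$. Then $\partial_xJ(b)\ge\partial_xJ(v)$, and $b_x$ can be decreased without leaving $K$. The mirrored statement holds for $b\ge v$.*

*Proof.* The entry coupling the two faces of a cell is $\frac14\partial_a^2\phi-\partial_p^2\phi-\alpha$. Here $\partial_p^2\phi\ge0$ and $\partial_a^2\phi=O(h^2+\sigma\Lambda)=o(1)$. All other off-diagonal entries are $0$ or $-\alpha$. Integration along the segment from $v$ to $b$ gives the inequality. Finally, $b_x-b_{x'}\ge v_x-v_{x'}>-1$ for the neighbors $x'$ of $x$ in its column. ∎

## 4 Numerical Optimization With Noisy Data

On smooth fields, the noise-free gradient is of order $h$ at interior faces. The noise contributes a term of order $\sigma$. We first show that, at stationary points, this contribution averages out to order $\sigma\sqrt h$, up to logarithms. We then compute its mean, which is of order $\sigma^2$, and show how that mean confines ADMM.

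### 4.1 Stationary Points Below The Threshold

Extend $b$ by even reflection in the planes half a step outside the outermost faces. The extension is periodic, and one period contains eight copies of the grid. Assign to each cell the value of $b$ and its three forward differences at the left face. In this way, $hb$ and $Db$ become piecewise constant functions on $\Omega$.

**Theorem 4.1.** *Let $\psi$ be admissible and $\sigma^2\log^3m=o(h)$. There are numbers $\varepsilon_m\to0$ such that, w.h.p., every stationary point $b$ of $J$ on $K$ satisfies*
$$\inf_{\beta\in\mathcal S}\big(\|hb-\beta\|_{L^2}+\|Db-\nabla\beta\|_{L^2}\big)\le\varepsilon_m .$$

The proof rests on two lemmas. The first establishes cancellation along affine fields. Put
$$\gamma_x(a,p)=r(hx,ha,p)\,\partial_a\eta_x(a,p).$$
Let $Q$ be a dyadic cube of cells with side $\ell$ and center $x_Q$. For $\pi(x)=a+P\cdot(x-x_Q)$, define
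$$\Gamma_Q(\pi)=\ell^{-3}\sum_{x\in Q}\gamma_x(\pi(x),P_1).$$

**Lemma 4.2.** *W.h.p., for all $Q$ and all parameters with $|P_1|\le1$ and $|a|,|P_2|,|P_3|\le m^3$,*
$$|\Gamma_Q|+|\partial_a\Gamma_Q|+\ell^{-1}|\nabla_P\Gamma_Q|\le C\Lambda\ell^{-3/2}.$$

*Proof.* Fix the parameters, and set aside the term $\ell^{-4}\sum_x\partial_p\gamma_x$ in $\ell^{-1}\partial_{P_1}\Gamma_Q$. Each remaining quantity is $\ell^{-3}$ times a sum of terms
$$(1\pm P_1)\,n_\pm^{(j)}(x\pm\pi(x)e_1),\qquad x\in Q,\quad j\in\{1,2\},$$
with bounded deterministic weights.

In each column, the arguments form a progression with step $\epsilon=1\pm P_1\in[0,2]$. Finite sums $\epsilon\sum_ie^{-|t+\epsilon i|/C}$ are bounded uniformly in $t$ and $\epsilon$. Hence every $\xi^\pm_{\tilde x}$ has a bounded coefficient in the sum. The absolute values of these coefficients add up to $O(\ell^3)$. The normalized sum therefore has variance $O(\ell^{-3})$.

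The term set aside involves $\ell^2$ independent column sums, each with standard deviation $O(\ell)$. Its variance is $O(\ell^{-4})$.

All these quantities are centered Gaussian variables. On $\|\xi\|_\infty\le C\Lambda$, they are Lipschitz in the parameters with constants polynomial in $m$. A union bound over the cubes and a polynomially fine net completes the proof. ∎

Let $\|\cdot\|_{\rm av}$ denote the root mean square over a period, and let $\delta_zb=b(\cdot+z)-b$. For $\ell=1,2,4,\dots,m$, define
$$\omega(\ell)=\max_{1\le i\le3,\ |j|\le\ell}\|\delta_{je_i}Db\|_{\rm av},\qquad \Theta=\sum_\ell\ell^{-1/2}\omega(\ell).$$

**Lemma 4.3.** *If $\sigma\Lambda\le\sqrt h$, then w.h.p., for all $b\in K$ and all $v$,*
$$m^{-3}|\langle\nabla(J-J_0)(b),v\rangle|\le C\sigma\Lambda\big(\|Dv\|_{\rm av}+(\Theta+\sqrt h)\|v\|_{\rm av}\big).\tag{4.1}$$

*Proof.* We have $\partial_a\phi^1=\gamma+O(h\Lambda)$, $\partial_p\phi^1=O(\Lambda)$, and $\nabla\phi^2=O(\Lambda^2)$. It therefore suffices to estimate
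$$Y=m^{-3}\sum_x\gamma_x\big((Ab)_x,(D_1b)_x\big)(Av)_x .$$
Let $a_Q,P_Q,v_Q$ be the means of $Ab,Db,Av$ over $Q$, and put $\pi_Q(x)=a_Q+P_Q\cdot(x-x_Q)$. Write $\hat Q$ for the parent of $Q$ and $Q_0$ for the whole grid. Telescoping gives
$$Y=\Gamma_{Q_0}(\pi_{Q_0})v_{Q_0}+\sum_{\ell<m}\ \operatorname*{mean}_{Q\text{ of side }\ell}\big[\Gamma_Q(\pi_Q)v_Q-\Gamma_Q(\pi_{\hat Q})v_{\hat Q}\big].$$

Averaged over cubes of side $2\ell$, the variance of $Db$ within a cube is at most $C\omega(\ell)^2$. By the discrete Poincaré inequality, $Ab-\pi_{\hat Q}$ has root mean square at most $C\ell\omega(\ell)$. The same bound follows for
$$|\pi_Q(x_Q)-\pi_{\hat Q}(x_Q)|+\ell|P_Q-P_{\hat Q}|.$$
Similarly, $v_Q-v_{\hat Q}$ has root mean square at most $C\ell\|Dv\|_{\rm av}$.

By Lemma 4.2 and the Cauchy–Schwarz inequality, level $\ell$ contributes at most
$$C\Lambda\ell^{-1/2}\big(\omega(\ell)\|v\|_{\rm av}+\|Dv\|_{\rm av}\big).$$
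The first term of $Y$ is at most $C\Lambda h^{3/2}\|v\|_{\rm av}$. Summing over $\ell$ proves (4.1). ∎

*Proof of Theorem 4.1.* Let $b$ be stationary, and put $V=1+\|Db\|_{\rm av}$. Take $z=je_i$ with $|j|\le\ell$. The vector $\frac12(b(\cdot+z)+b(\cdot-z))$ has the reflection symmetries of $b$ and belongs to $K$. Thus $v=\frac12\delta_{-z}\delta_zb$ satisfies
$$\langle\nabla J(b),v\rangle\le0,\qquad\|Dv\|_{\rm av}\le\omega(\ell),\qquad\|v\|_{\rm av}\le\ell\min\{\omega(\ell),V\}.$$

Let $T=\partial_p\phi^0$, evaluated at $b$. Extend it with the symmetries of $D_1b$, and by zero on the edges that cross a reflecting plane. The function $\partial_p\phi^0$ is bounded, non-decreasing in $p$, and $Ch$-Lipschitz in $(x,a)$. For cells $x,x+z$ in the same copy of the grid, this gives
$$\delta_zT\;\delta_zD_1b\ge-Ch(\ell+|\delta_zAb|).$$
The other pairs form a fraction $O(h\ell)$ of the total, and for them the product is bounded. Also, $\partial_a\phi^0=O(h)$. Summation by parts over a period now yields
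$$m^{-3}\langle\nabla J_0(b),v\rangle\ge C^{-1}\|\delta_zDb\|_{\rm av}^2-Ch\ell V .$$

Choose $z$ to attain $\omega(\ell)$, and apply (4.1). Since $\sigma\Lambda(1+\ell\sqrt h)\le2\sqrt{h\ell}$, we obtain
$$\omega(\ell)\le C\sqrt{h\ell V}+C\sigma\Lambda\ell\,\Theta .\tag{4.2}$$
Multiplying by $\ell^{-1/2}$ and summing gives
$$\Theta\le C\sqrt{hV}\log m+C\sigma\Lambda\sqrt m\,\Theta .$$
The last coefficient tends to zero, so $\Theta\le C\sqrt{hV}\log m$. Hence, for every $v$,
$$m^{-3}|\langle\nabla(J-J_0)(b),v\rangle|\le o(1)\sqrt V\big(\|Dv\|_{\rm av}+h\|v\|_{\rm av}\big).\tag{4.3}$$
Testing stationarity against $0\in K$ gives $\|Db\|_{\rm av}^2\le C+o(1)V^{3/2}$. Therefore $V\le C$, and (4.2) becomes $\omega(\ell)\le C\sqrt{h\ell}$.

Now take any sequence of grids, realizations in the above events, and stationary points. By the last two bounds and the Kolmogorov–Riesz theorem, a subsequence of $(hb,Db)$ converges strongly in $L^2$. Its limit is $(\beta,\nabla\beta)$ for some $\beta\in\mathcal K$.

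For $\tilde\beta\in\mathcal K\cap C^1(\bar\Omega)$, the vector $\tilde\beta(h\,\cdot)/h$ belongs to $K$. Stationarity, (4.3), and strong convergence give $\mathcal J'(\beta)(\tilde\beta-\beta)\ge0$. Such $\tilde\beta$ are $H^1$-dense in $\mathcal K$, by reflection and mollification. Thus $\beta\in\mathcal S$. Since the sequence was arbitrary, the convergence is uniform. ∎

### 4.2 The Mean Force Of The Noise

For $\theta\in[-\pi,\pi]^3$, let $\mu=\sin^2(\theta_1/2)$ and $M=\sum_{i=1}^3\sin^2(\theta_i/2)$. Write $\langle\cdot\rangle_\theta$ for the mean over $\theta$. Define
$$Z(c,\theta_1)=\sum_{l\in\mathbb Z}\psi(c-l)e^{il\theta_1},\qquad N=\cos\tfrac{\theta_1}2\;\partial_cZ-2i\sin\tfrac{\theta_1}2\;Z,$$
$$W(\Sigma,\Delta;c)=\Big\langle\frac{\alpha M|Z|^2-\frac14\Delta^2|N|^2}{\alpha M+\Sigma^2\mu}\Big\rangle_\theta,\qquad F(y,c)=\partial_cW(\Sigma(y),\Delta(y);c).\tag{4.4}$$
Since $1/M$ is integrable, $F$ is continuous. The identities $Z(c+1,\theta_1)=e^{i\theta_1}Z(c,\theta_1)$ and $Z(-c,\theta_1)=\overline{Z(c,\theta_1)}$ show that $F$ is odd and $1$-periodic in $c$.

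**Proposition 4.4.** *Let $\beta_m\in C^2(\bar\Omega)$ be deterministic and constant on a fixed neighborhood of $\partial\Omega$, with $\|\beta_m\|_{C^2}\to0$. Let $0\le t_m=o(m)$, and put*
$$c^t_x=\beta_m(hx)/h+t\quad(|t|\le t_m),\qquad s=\max\{\sigma,\sqrt h\}.$$
*W.h.p. there are vectors $w^t$, continuous in $t$, with $\sup_t\|w^t\|_\infty=o(1)$ and*
$$\partial_xJ(c^t+w^t)=h\,\mathcal E(hx)+\sigma^2F(hx,c^t_x)+o(s^2).\tag{4.5}$$
*The error is uniform in $t$ and for $hx$ in any fixed compact subset of $\Omega$. If $\sup_t\|c^t\|_\infty$ is bounded, it is uniform over all faces.*

We construct $w^t$ to second order in $\sigma$. Fix $t$, write $c=c^t$, and evaluate all derivatives at $c$. Set $L=s^{-4/5}$, so that $L\to\infty$ and $L=o(m)$. Define
$$H=\alpha D^\top D+D_1^\top\operatorname{diag}(\partial_p^2\phi^0)D_1,\qquad G=(H+L^{-2})^{-1},$$
$$w_1=-G\,\nabla J_1,\qquad q=\nabla^2J_1\,w_1+\nabla J_2 .$$
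The matrix $H$ is a deterministic graph Laplacian with weights in $[\alpha,C]$. Its weights in direction $e_1$ equal $\alpha+\Sigma(hx)^2+o(1)$. The *boundary layer* consists of the faces within distance $\log m$ of the boundary. We write $G_x$ for a column of the matrix $G$.

**Lemma 4.5.** *We have $0\le G_{xx'}\le C$, $\|G_x\|_2^2\le CL$, and $G\mathbf 1_{\rm layer}\le CL\log m$. Suppose that $x=x_m$ lies outside the layer and $hx\to y$. Then, for fixed $z,z'$, the entry $G_{x+z,x+z'}$ tends to $G^y(z-z')$, where $G^y$ is the Green function on $\mathbb Z^3$ with symbol $1/(4\alpha M+4\Sigma(y)^2\mu)$.*

*Proof.* Non-negativity follows from the maximum principle. Test the equation for $G_x$ with $v=\min\{G_x,\tau\}$. The discrete Sobolev inequality gives
$$\|v\|_6^2\le C(\|Dv\|_2^2+L^{-2}\|v\|_2^2)\le C\tau .$$
Thus at most $C\tau^{-3}$ entries of $G_x$ exceed $\tau$. This bounds $G$, and then also $\|G_x\|_6$, by a constant. Since $\|G_x\|_1=L^2$,
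$$\|G_x\|_2^2\le\int_0^\infty2\tau\min\{L^2/\tau,\ C\tau^{-3}\}\,d\tau\le CL .$$
Any pointwise limit of the shifted $G_x$ lies in $\ell^6(\mathbb Z^3)$ and solves the equation with constant coefficients. By the maximum principle it is $G^y$.

Finally, consider a plane $\{x_i=j\}$ in the layer, say near $x_i=0$. The weights in direction $e_i$ have a constant value $\alpha_i$ within distance $m/C$ of that side. With $R=\lceil L\rceil$, put
$$\chi_x=\big(R-(x_i-j)_+\big)_+^2+2\alpha_iL^2 .$$
Then $(H+L^{-2})\chi\ge\alpha_i(2R-1)\mathbf 1_{\{x_i=j\}}$, so $G\mathbf 1_{\{x_i=j\}}\le CL$. The layer consists of $O(\log m)$ such planes. ∎

**Lemma 4.6.** *We have $\|\mathbb Eq\|_\infty\le C$. Outside the layer, $\mathbb Eq_x=F(hx,c_x)+o(1)$, with the uniformity stated in Proposition 4.4.*

*Proof.* Consecutive sampling points in a column are at least $\frac12$ apart. Consequently, the covariances of the derivatives of $\phi^1$ and $\eta$ decay exponentially along columns. They vanish between different columns. The mean $\mathbb Eq_x$ is a sum of such covariances, multiplied by constants or by entries of $G$. It is therefore bounded.

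It suffices to identify the limit along sequences for which $hx\to y$ and $c_x$ converges modulo one. We denote the latter limit again by $c$. In both cases of the proposition, the distance from the sampling points at $x$ to the ends of their column tends to infinity.

By Lemma 4.5 and dominated convergence, the limit can be computed in a translation invariant model on $\mathbb Z^3$. In this model the field is the constant $c$, and $\phi^1=(\Delta+\Sigma p)\eta$, with $\Delta,\Sigma$ evaluated at $y$. Writing $X=\nabla J_1$, the limit is
$$\tfrac12\partial_c\mathbb E\eta^2-\sum_{z,z'}G^y(z-z')\,\mathbb E\big[(\nabla^2J_1)_{0z}X_{z'}\big].$$
The Hessian is symmetric, and its row sums are the entries of $\partial_cX$. By translation invariance, this expression equals
$$\tfrac12\partial_c\Big(\mathbb E\eta^2-\sum_zG^y(z)\,\mathbb E[X_0X_z]\Big).\tag{4.6}$$

Now $\mathbb E\eta^2=2\langle|Z|^2\rangle_\theta$. With $n_\pm$ evaluated at $x\pm ce_1$, we have
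$$X=\Delta A^\top(n_+'+n_-')+D_1^\top\big(\Sigma(n_+-n_-)+\Delta(n_++n_-)\big).$$
The symbols of $A^\top$ and $D_1^\top$ are $\cos(\theta_1/2)$ and $-2i\sin(\theta_1/2)$. Hence the multipliers that take $\xi^\pm$ to $X$ have moduli $|{-2i}\sin(\theta_1/2)\Sigma Z\pm\Delta N|$. The spectral density of $X$ is thus $8\Sigma^2\mu|Z|^2+2\Delta^2|N|^2$. Parseval's identity turns (4.6) into $\partial_cW$. ∎

*Proof of Proposition 4.4.* Let $\tilde q_x$ equal $F(hx,c_x)$ in the layer and $\mathbb Eq_x$ elsewhere. Set
$$w_2=-G(q-\tilde q),\qquad w=\sigma w_1+\sigma^2w_2 .$$
We first prove that
$$\|w_1\|_\infty\le C\Lambda\sqrt L,\qquad\|w_2\|_\infty\le C\Lambda^2L .\tag{4.7}$$

Consider the linear maps that take $\xi$ to the vector of values of a derivative, of order at most two, of $\phi^1$ or $\eta$. Since the sampling points are separated, their absolute row and column sums are bounded. So are their spectral norms. In particular, $\nabla J_1=B\xi$ with $\|B\|_2\le C$, and $(w_1)_x$ is Gaussian with variance $O(L)$.

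Likewise, $(Gq)_x$ is a sum of six quadratic forms in $\xi$. Up to sign, their matrices have the form
$$B_1^\top\operatorname{diag}(EG_x)\,E'GB\qquad\text{or}\qquad B_1^\top\operatorname{diag}(EG_x)\,B_2 ,$$
where $E,E'\in\{A,D_1\}$ and $\|B_i\|_2\le C$. The vector $EG_x$ and every row of $E'G$ have norm $O(\sqrt L)$. These matrices therefore have Frobenius norm $O(L)$.

The Hanson–Wright inequality [12] implies, for any matrix $\mathsf M$ and $\tau\ge1$,
$$\mathbb P\big(|\xi^\top\mathsf M\xi-\mathbb E\,\xi^\top\mathsf M\xi|>C\tau\|\mathsf M\|_F\big)\le2e^{-\tau}.$$
Moreover, $\|\mathbb Ew_2\|_\infty\le CL\log m$ by Lemmas 4.5 and 4.6. A union bound proves (4.7) on a polynomially fine net of values $t$. On $\|\xi\|_\infty\le C\Lambda$, both vectors are Lipschitz in $t$ with polynomial constants. Hence (4.7) holds for all $t$, and $\|w\|_\infty\le C\Lambda^2s^{3/5}=o(1)$.

Taylor expansion and the definitions of $w_1,w_2$ give, in the maximum norm,
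$$\begin{aligned}\nabla J(c+w)={}&\nabla J_0(c)+\sigma^2\tilde q-L^{-2}w+\sigma^3\nabla^2J_1\,w_2\\&+O\big((h+\sigma^2\Lambda^2)\|w\|_\infty+\sigma\Lambda\|w\|_\infty^2\big).\end{aligned}$$
All terms after the first two are $O(\Lambda^5s^{11/5})=o(s^2)$.

Finally, $\nabla J_0(c)=A^\top\partial_a\phi^0+D_1^\top\partial_p\phi^0+\alpha D^\top Dc$. This vanishes near the boundary. Since $\|\beta_m+ht\|_{C^2}\to0$, its entries are
$$h\big(\Delta\,\partial_1\Sigma-\partial_1(\Delta\Sigma)\big)(hx)+o(h)=h\,\mathcal E(hx)+o(h).$$
Lemma 4.6 now gives (4.5). ∎

### 4.3 Freezing Of ADMM

We say that a discrete problem *freezes* if it has both of the following properties.

- **(F1)** For every fixed $\rho$ satisfying (3.1), all ADMM iterates satisfy $\|b^k\|_\infty<1$ and $\|z^k\|_\infty<1$.
- **(F2)** The function $J$ has a local minimizer on $K$ with $\|b\|_\infty<1$.

If $I_+\ne I_-$, then (F2) is incompatible with the conclusion of Theorem 4.1, by Lemma 2.1.

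**Proposition 4.7.** *Let $\lambda>0$. Suppose that a smooth function $\bar c:\bar\Omega\to(0,1)$ is constant near $\partial\Omega$ and satisfies*
$$\lambda F(y,\bar c(y))>|\mathcal E(y)|\qquad\text{for all }y\in\bar\Omega .$$
*If $\sigma^2\ge\lambda h$, then the problem freezes w.h.p.*

*Proof.* Apply Proposition 4.4 with $\beta_m=\pm h\bar c$ and $t_m=0$. Since $F$ is odd, we obtain vectors
$$\bar b=\bar c(h\,\cdot)+o(1),\qquad\underline b=-\bar c(h\,\cdot)+o(1),\qquad\nabla J(\underline b)<0<\nabla J(\bar b).$$
By Lemma 3.1, a minimizer of $J$ over $\{b\in K:\underline b\le b\le\bar b\}$ touches neither bound. This proves (F2).

For (F1), let $B=\nabla^2g/\rho$, so that $u^k=Bz^k$. Define $v^k_\pm=(I\pm B)z^k$. Define $\bar v_\pm$ and $\underline v_\pm$ in the same way from $\bar b$ and $\underline b$. Since $\rho\ge\alpha$ and $\|D\bar b\|_\infty=o(1)$, we have $\bar v_\pm=\bar b+o(1)$, and similarly $\underline v_\pm=\underline b+o(1)$. We prove by induction that
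$$\underline v_+\le v_+^k\le\bar v_+ .\tag{4.8}$$
This holds for $k=0$.

The matrix $(I+B)^{-1}$ is entrywise non-negative. Its diagonal entries are at least $\frac12$, because $\|B\|_2\le1$. Hence $(I-B)(I+B)^{-1}=2(I+B)^{-1}-I$ is non-negative too. Thus (4.8) implies
$$\underline b\le z^k\le\bar b,\qquad\underline v_-\le v_-^k\le\bar v_- .$$

Write $b=b^{k+1}$ and $d=\bar b-b$. Let $\tilde H$ be the mean of $\nabla^2f$ along the segment from $b$ to $\bar b$. If $b_x$ can be decreased within $K$, optimality gives $\partial_xf(b)+\rho(b-v_-^k)_x\le0$. On the other hand, $\nabla f(\bar b)+\rho(\bar b-\bar v_-)=\nabla J(\bar b)>0$. Subtracting, we find
$$(\tilde Hd)_x+\rho d_x>\rho(\bar v_--v_-^k)_x\ge0 .\tag{4.9}$$

Suppose that $d$ has a negative minimum at $x$. Then $b_x-b_{x'}\ge\bar b_x-\bar b_{x'}>-1$ for the neighbors $x'$ in its column, so (4.9) applies. The matrix $\tilde H$ has non-positive off-diagonal entries and at most three non-zero entries per row. Therefore $(\tilde Hd)_x\le\sqrt3L_f|d_x|<\rho|d_x|$, which contradicts (4.9). Thus $b\le\bar b$, and symmetrically $b\ge\underline b$.

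Next we show that $\bar v_--v_-^k\le2d$. If $b_x$ can be decreased, this follows from (4.9) and $(\tilde Hd)_x\le L_fd_x$. Otherwise $b_x=b_{x'}-1$ for some neighbor $x'$, and so $d_x\ge1-o(1)$. In that case,
$$(\bar v_--v_-^k)_x\le(\bar v_--\underline v_-)_x\le2\max\bar c+o(1)<2d_x .$$

Consequently, $2b-v_-^k\le2\bar b-\bar v_-=\bar v_+$, and
$$v_+^{k+1}=b+u^k=\tfrac12\big(v_+^k+2b-v_-^k\big)\le\bar v_+ .$$
The lower bound is symmetric. This proves (4.8) and hence (F1). ∎

## 5 Examples

We now apply the criterion, first to arbitrary kernels and then to cubic splines.

### 5.1 Arbitrary Kernels

**Theorem 5.1.** *Let $\psi$ be admissible and $\alpha>0$. For every $I_0>0$ outside a discrete set, there is a $\delta>0$ with the following property. For each image pair with background $I_0$ and $\|I_\pm-I_0\|_\infty\le\delta$, there is a $\lambda>0$ such that the problem freezes w.h.p. whenever $\lambda h\le\sigma^2\le h^{\varepsilon_0}$.*

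For instance, let $I$ be $I_0$ plus a faint bump near the center of $\Omega$, and set $I_\pm=I(\cdot\mp\beta_0e_1)$ for a small fixed $\beta_0>0$. The constant field $\beta_0$ has $\mathcal J(\beta_0)=0$ and corresponds to $\beta_0m$ voxels. Yet ADMM recovers less than one voxel of it.

The proof uses the following obstruction.

**Lemma 5.2.** *For every admissible kernel there is a $c$ such that $|Z(c,\cdot)|\not\equiv|Z(0,\cdot)|$.*

*Proof.* Suppose otherwise. Then $Z(0,\cdot)\not\equiv0$, since $\psi\not\equiv0$. By exponential decay, all $Z(c,\cdot)$ are periodic and holomorphic in a common strip. Choose a closed substrip around the real axis in which $Z(0,\cdot)$ has only real zeros.

The quotient $R_c=Z(c,\cdot)/Z(0,\cdot)$ has modulus one on the real axis, so its singularities are removable. It depends continuously on $c$, uniformly on the boundary of the substrip. By the maximum principle, the same holds on the real axis. Its winding number over one period is therefore independent of $c$. However, $R_0=1$ and $R_1=e^{i\theta_1}$. ∎

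*Proof of Theorem 5.1.* Take $c$ from Lemma 5.2, and put $d(\theta_1)=|Z(c,\theta_1)|^2-|Z(0,\theta_1)|^2$. This function is even and continuous. By (4.4),
$$W(\Sigma,0;c)-W(\Sigma,0;0)=\Psi(\Sigma^2/\alpha),\qquad\Psi(t)=\Big\langle\frac{d}{1+t\mu/M}\Big\rangle_\theta .$$
The function $\Psi$ is real analytic on $(-1,\infty)$.

Suppose that $\Psi\equiv0$. Then the image of the signed measure $d(\theta_1)\,d\theta$ under $\mu/M\in[0,1]$ has vanishing moments, so it is zero. For real $\tau$, integrating the bounded function $(M/\mu-1)^{i\tau}$ gives
$$\langle d\,\mu^{-i\tau}\rangle_\theta\;\langle(M-\mu)^{i\tau}\rangle_\theta=0 .$$
Here we used that $M-\mu$ depends only on $\theta_2,\theta_3$.

The second factor is non-zero near $\tau=0$. The first is holomorphic for $|\operatorname{Im}\tau|<\frac12$, so it vanishes identically. It is the Fourier transform of a measure in the variable $\log\mu$, and $\log\mu$ is injective on $(0,\pi]$. Hence $d\equiv0$, a contradiction.

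The zeros of $\Psi$ are therefore discrete. If $\Psi(4I_0^2/\alpha)\ne0$, then $W(2I_0,0;\cdot)$ is periodic and non-constant. Its derivative is positive at some $c_0\in(0,1)$. For small $\delta$, continuity gives $\min_yF(y,c_0)>0$. Proposition 4.7 applies with $\bar c\equiv c_0$ and $\lambda$ sufficiently large. ∎

### 5.2 Cubic Splines

Let $\psi$ be the cardinal cubic spline. Here any $I_0\ge0$ is allowed. Define functions of $y$ by
$$\kappa_1=\frac23\Big\langle\frac{\mu^2(\alpha M-\Delta^2\mu^2)}{(1-\frac23\mu)^2(\alpha M+\Sigma^2\mu)}\Big\rangle_\theta,\qquad\kappa_2=\frac13\Big\langle\frac{\mu^3(\alpha M-\Delta^2\mu)}{(1-\frac23\mu)^2(\alpha M+\Sigma^2\mu)}\Big\rangle_\theta .$$
Both are positive if $\Delta^2\le\alpha$. In that case, set
$$F^*(y)=\max_{0\le\tau\le1}\tau(1-\tau^2)\big(\kappa_1+\kappa_2(1-\tau^2)\big),\qquad\lambda^*=\max_{y\in\bar\Omega}\frac{|\mathcal E(y)|}{F^*(y)} .$$

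**Theorem 5.3.** *Let $I_+\ne I_-$ and $\|I_+-I_-\|_\infty^2\le\alpha$. Then $0<\lambda^*<\infty$, and the following hold.*

1. *If $\lambda h\le\sigma^2\le h^{\varepsilon_0}$ for some $\lambda>\lambda^*$, then the problem freezes w.h.p.*
2. *If $\sigma^2\le\lambda h$ for some $\lambda<\lambda^*$, then there is an $\varepsilon>0$ such that, w.h.p., every stationary point satisfies $\|b\|_\infty>\varepsilon m$. This includes every limit point of ADMM under (3.1).*

We first compute the force.

**Lemma 5.4.** *For $c\in[0,1]$, $\tau=2c-1$, and $\nu=1-\tau^2$, we have $F(y,c)=\tau\nu(\kappa_1+\kappa_2\nu)$.*

*Proof.* The cubic B-spline at $c-l$ equals $(1\mp\tau)^3/48$ for $l=-1,2$. For $l=0,1$ it equals $(23\mp15\tau-3\tau^2\pm3\tau^3)/48$. The interpolation prefilter has symbol $(1-\frac23\mu)^{-1}$. Substitution gives
$$(1-\tfrac23\mu)e^{-i\theta_1/2}Z=\cos\tfrac{\theta_1}2\Big(1-\frac\mu6-\frac{\mu\tau^2}2\Big)+i\tau\sin\tfrac{\theta_1}2\Big(1-\frac\mu2-\frac{\mu\tau^2}6\Big),$$
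$$(1-\tfrac23\mu)e^{-i\theta_1/2}N=\mu^2\tau\Big(1-\frac{\tau^2}3\Big)-\frac i3\mu\sin\theta_1 .$$
Since $\partial_c=2\partial_\tau$, it follows that
$$\partial_c|Z|^2=\frac{\mu^2\tau\nu(2+\mu\nu)}{3(1-\frac23\mu)^2},\qquad\frac14\partial_c|N|^2=\frac{\mu^4\tau\nu(2+\nu)}{3(1-\frac23\mu)^2}.$$
Inserting these into (4.4) proves the claim. ∎

*Proof of Theorem 5.3.* The function $F^*$ is continuous and positive, so Lemma 2.1 gives $0<\lambda^*<\infty$. By Lemma 5.4, $|F(y,\cdot)|\le F^*(y)$, and $F(y,\cdot)$ is positive and log-concave on $(\frac12,1)$.

*Part 1.* For each $y$, the set
$$\{c\in(\tfrac12,1):\lambda F(y,c)>|\mathcal E(y)|\}$$
is a non-empty interval. Each of its elements also satisfies the inequality for nearby $y$. Near the boundary the interval contains $\frac34$, since $\mathcal E=0$ there. A partition of unity produces a function $\bar c$ as required in Proposition 4.7.

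*Part 2.* It suffices to prove the claim with $\varepsilon$ replaced by an arbitrary sequence $\varepsilon_m\to0$ with $\varepsilon_m\ge h$. Indeed, if no fixed $\varepsilon$ worked, a diagonal choice would give such a sequence with failure probability above $1/m$ infinitely often.

Choose $y_0\in\Omega$ with $|\mathcal E(y_0)|>\lambda F^*(y_0)$. We treat $\mathcal E(y_0)<0$; the other case is mirrored. Let $0\le\zeta\le1$ be smooth, supported in the unit ball, and equal to one near zero. Apply Proposition 4.4 with
$$\beta_m(y)=4\varepsilon_m\,\zeta\big(\varepsilon_m^{-1/3}(y-y_0)\big),\qquad t_m=6\varepsilon_mm .$$
Write $v^t=c^t+w^t$. For all $t$ and all faces with $|hx-y_0|\le\varepsilon_m^{1/3}$,
$$\partial_xJ(v^t)\le h\big(\mathcal E(y_0)+\lambda F^*(y_0)+o(1)\big)<0 .$$

Let $b\in K$ satisfy $\|b\|_\infty\le\varepsilon_mm$. Increase $t$ from $-6\varepsilon_mm$ to $-2\varepsilon_mm$. Initially $v^t<b$ everywhere, and this remains true outside the ball. At the end, $v^t>b$ near its center. Hence there is a first contact, at a face $x$ inside the ball.

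By Lemma 3.1, $\partial_xJ(b)\le\partial_xJ(v^t)<0$, and $b_x$ can be increased within $K$. Thus $b$ is not stationary. ∎

Increasing the regularization parameter does not remove the threshold. As $\alpha\to\infty$, we have $\kappa_1\to\frac32$ and $\kappa_2\to(21-9\sqrt3)/8$. Hence $F^*$ tends to a constant, approximately $0.757$, and $\lambda^*$ has a finite limit.

## 6 Summary And Conclusion

For the three-dimensional constrained problem of [9], stationarity implies closeness to a noise-free stationary point when $\sigma^2\ll h/\log^3(1/h)$. For each admissible kernel, there are images for which it no longer does when $\sigma^2\ge Ch$. This happens although the normalized objective $J/m^3$ is perturbed by only $O(\sigma\sqrt{\log m})=o(1)$. The condition (3.1), which secures convergence of ADMM, also prevents its iterates from crossing the barriers created by the noise. For cubic splines and $|I_+-I_-|^2\le\alpha$, freezing begins at the explicit ratio $\sigma^2/h=\lambda^*$.

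The results are asymptotic, and we do not know whether the logarithm in Theorem 4.1 is needed. That theorem does not identify which noise-free stationary point is approached. The freezing results concern one grid, a zero starting guess, a fixed augmentation parameter, and exactly solved subproblems. We have not treated the multilevel strategy, the adaptive parameters, the Gauss-Newton barrier method, or the piecewise linear interpolation that are also used in [9].
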